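# The Gradient Complexity of Expectation-Maximization: Optimal Rates and a Separation from Direct Likelihood Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations are needed to fit a high-dimensional latent variable model whose Q-function is smooth, concave and first-order stable. Let $n$ be the number of mini-batches, $\kappa$ the condition number, and $\rho$ the contraction factor of the exact expectation-maximization (EM) algorithm, assumed to exceed an absolute constant. With gradients of the Q-function, the optimal complexity is $(n+\sqrt{n\kappa})(1-\rho)^{-1}\log(1/\epsilon)$, up to a factor of at most $O(\log\log n)$. With derivatives of the log-likelihood, of any order, it is $\Theta\big(n\kappa(1-\rho)^{-1}\log(1/\epsilon)\big)$. Both lower bounds cover all randomized algorithms. In the worst case, therefore, momentum and variance reduction cannot improve direct likelihood maximization, while both work once the E-step is frozen. Our hard instances are true latent variable models. We obtain them from a theorem of separate interest: every smooth, strict majorization-minimization surrogate is a Q-function.

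## 1. Introduction

The EM algorithm (Dempster et al., 1977) replaces a nonconcave log-likelihood by a function $Q(\beta;\beta')$ that is easier to maximize in $\beta$. Balakrishnan et al. (2017) identified three conditions on this function that give local linear convergence: smoothness, strong concavity and first-order stability. Wang et al. (2014) and Yi & Caramanis (2015) carried their theory to sparse parameters. Zhu et al. (2017) then studied the computational cost. They split the sample into $n$ mini-batches and ran a variance-reduced method on the first argument of $Q$, with the second argument frozen. When the contraction factor $\rho$ is $O(\kappa^{-1/2})$, this lowers the cost from $O(n\kappa\log(1/\epsilon))$ to $O((n+\kappa^2)\log(1/\epsilon))$ mini-batch gradients.

Their result raises two questions. The first is how small the cost can be. The second is whether the two arguments of $Q$ matter at all. On the diagonal $\beta=\beta'$, the gradient of $Q$ is the gradient of the log-likelihood, so one might expect a good optimizer applied directly to the likelihood to do equally well. We answer both questions. Our contributions are the following.

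- We prove that every randomized algorithm using derivatives of the mini-batch log-likelihoods needs $\Omega\big(n\kappa(1-\rho)^{-1}\log(1/\epsilon)\big)$ queries. Plain gradient EM is optimal among these algorithms.
- We prove that every randomized algorithm using gradients of the Q-function needs $\Omega\big((n+\sqrt{n\kappa})(1-\rho)^{-1}\log(1/\epsilon)\big)$ queries. This is the product of the number of EM iterations and the cost of one M-step.
- We attain this product, up to a factor $O(\log\log n)$, with an algorithm that freezes the E-step. The Q-function is therefore more useful than the likelihood by a factor of about $\min\{\kappa,\sqrt{n\kappa}\}$. We know of no earlier separation of this kind.
- We show that every smooth, strict majorizer is the negative Q-function of a latent variable model. This answers a question of Meng (2000) for such surrogates.

Section 2 reviews earlier work, and Section 3 gives the query models and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

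**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(r;\beta)$ for the closed ball of radius $r$ around $\beta$, and $[n]=\{1,\dots,n\}$. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude, and $\nabla_1$ is the gradient in the first argument. The letters $c,C$ denote positive constants, which are absolute except in Theorem 4.9 and its proof.

## 2. Related Work

Variance-reduced EM was developed further by Chen et al. (2018), Karimi et al. (2019) and Fort et al. (2020). These papers prove upper bounds. They use exact M-steps and assume that each per-sample E-step is Lipschitz, which the conditions studied here do not require. The merits of EM relative to direct maximization have long been debated through local rates and experiments (Redner & Walker, 1984; Xu & Jordan, 1996; Salakhutdinov et al., 2003). Those comparisons concern particular algorithms.

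A single M-step is a convex finite-sum problem, for which the rate $n+\sqrt{n\kappa}$ is essentially optimal (Woodworth & Srebro, 2016; Allen-Zhu, 2017). The closest nonconvex lower bounds concern the restricted secant inequality (Guille-Escuret et al., 2022), the Polyak–Łojasiewicz condition (Yue et al., 2023), and its finite-sum version (Peng et al., 2026). They treat functions of one argument. They do not provide a well-behaved Q-function, and they do not restrict an algorithm that can query one.

We borrow several devices:

- Chains that reveal one coordinate at a time come from Nesterov (2004). Gated chains come from Carmon et al. (2020), and a geometrically scaled version from Yue et al. (2023).
- Insensitive zones and direct sums are from Woodworth & Srebro (2016). Randomly owned links appear, for example, in Zhou (2026).
- Our inner loop adapts the method of Song et al. (2020), which builds on Johnson & Zhang (2013).
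- The realization theorem starts from the Kullback–Leibler form of EM (Chrétien & Hero, 2000). It corrects a residual repeatedly, in the manner of Nash (1954).

## 3. Methodology

### 3.1. Background

Let $f_\beta(y,z)$ be the joint density of an observed variable and a latent variable, with $\beta\in\mathbb R^d$. Divide $N=nb$ observations into mini-batches $\mathcal D_1,\dots,\mathcal D_n$, and set

$$q_i(\beta;\beta')=\frac1b\sum_{j\in\mathcal D_i}\mathbb E_{\beta'}\big[\log f_\beta(y_j,Z)\mid Y=y_j\big],\qquad Q_n=\frac1n\sum_{i=1}^n q_i .$$

Let $\ell_i(\beta)$ be the average log-likelihood of $\mathcal D_i$, so that $\nabla\ell_i(\beta)=\nabla_1q_i(\beta;\beta)$. We compare two kinds of access.

- A **Q-query** $(i,\beta,\beta')$ returns $\nabla_1q_i(\beta;\beta')$.
- A **likelihood query** $(i,\beta)$ returns the value and all existing derivatives of $\ell_i$ at $\beta$.

Algorithms may be adaptive and randomized, may query anywhere in $\mathbb R^d$, and may compute without limit between queries. One Q-query costs $b$ gradient evaluations in the units of Zhu et al. (2017).

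### 3.2. Illustrative Examples

**Example 3.1** (Gaussian mixture). Let $Y=Z\beta^*+V$, with $Z$ a uniform sign and $V\sim N(0,\Sigma)$. Then

$$\nabla_1q_i(\beta;\beta')=\Sigma^{-1}\Big(\frac1b\sum_{j\in\mathcal D_i}\tanh(y_j^\top\Sigma^{-1}\beta')\,y_j-\beta\Big).$$

**Example 3.2** (Mixture of regressions). Let $Y=ZX^\top\beta^*+V$, with $V\sim N(0,1)$. Then

$$\nabla_1q_i(\beta;\beta')=\frac1b\sum_{j\in\mathcal D_i}\big(\tanh(y_jx_j^\top\beta')\,y_j-x_j^\top\beta\big)x_j .$$

In both examples $q_i$ is concave in $\beta$, whereas $\ell_i$ generally is not.

### 3.3. Proposed Algorithm

Suppose that $\|\beta^{\rm init}-\beta^*\|\le R$, and let $\Omega=\mathcal B(R;\beta^{\rm init})$. With $L,\mu$ as in Section 4, define

$$\mathrm{Step}(z,y,v,h,S)=\arg\min_{u\in\Omega}\Big\{h\Big(-\langle v,u\rangle+\frac\mu2\|u-y\|^2+\lambda\|u\|_1\Big)+\frac S2\|u-z\|^2\Big\}.$$

This is soft thresholding combined with a one-dimensional search for the multiplier of the constraint.

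**Algorithm 1** Accelerated variance-reduced EM

1. **Parameters:** penalty $\lambda$, sparsity $s$, number of outer iterations $m$. Set $w=\beta^{\rm init}$.
2. **Repeat** $m$ times:
   - **E-step:** freeze the second argument at $w$.
   - **M-step:** set $A=1/L$, $\ \tilde x=z=\mathrm{Step}(w,w,\nabla_1Q_n(w;w),A,1)$ and $S=1+\mu A$.
   - **While** $\mu A<1$:
     - Set $a=\sqrt{nA/(2L)}$, $\ \tau=a/(A+a)$ and $\tilde v=\nabla_1Q_n(\tilde x;w)$.
     - **For** $k=1,\dots,n$:
       - Set $y=(1-\tau)\tilde x+\tau z$, and draw $i$ uniformly from $[n]$.
       - Set $v=\nabla_1q_i(y;w)-\nabla_1q_i(\tilde x;w)+\tilde v$.
       - Update $z\leftarrow\mathrm{Step}(z,y,v,a/n,S)$, then $S\leftarrow S+\mu a/n$.
       - Set $x_k=(1-\tau)\tilde x+\tau z$.
     - Update $\tilde x\leftarrow n^{-1}\sum_kx_k$ and $A\leftarrow A+a$.
   - Update $w\leftarrow z$.
3. **T-step:** output $\widehat\beta=\mathcal H_s(w)$.

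The vector $v$ is the semi-stochastic gradient of Zhu et al. (2017), except that the snapshot $\tilde x$ may differ from the frozen point $w$. The length of an M-step does not depend on $\rho$ or on the target accuracy.

## 4. Main Theoretical Results

Fix $r\ge4R$. The following conditions are imposed for all $\beta,\beta_1,\beta_2\in\mathcal B(r;\beta^*)$.

**Condition 4.1** (Smoothness). For every $i$, $\ \|\nabla_1q_i(\beta_1;\beta)-\nabla_1q_i(\beta_2;\beta)\|\le L\|\beta_1-\beta_2\|$.

**Condition 4.2** (Concavity). On this ball, every $q_i(\cdot;\beta)$ is concave and $Q_n(\cdot;\beta)$ is $\mu$-strongly concave.

**Condition 4.3** (First-order stability). $\|\nabla_1Q_n(\beta^*;\beta)-\nabla_1Q_n(\beta^*;\beta^*)\|\le\gamma\|\beta-\beta^*\|$.

These are the sample conditions of Zhu et al. (2017), together with concavity of each $q_i$. That addition only strengthens the lower bounds. We put $\kappa=L/\mu$ and $\rho=\gamma/\mu$, and assume $\rho<1$.

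An *instance* consists of a model, a sample and a point $\beta^*$ satisfying the conditions. It is *centered* if $\nabla_1Q_n(\beta^*;\beta^*)=0$. A centered instance has no statistical error, so its difficulty is purely computational.

### 4.1. Theory for the Generic Model

**Theorem 4.4** (Upper bound). Suppose that $\|\beta^*\|_0\le s^*\le s$ and $\lambda\ge\|\nabla_1Q_n(\beta^*;\beta^*)\|_\infty$. Then Algorithm 1 satisfies

$$\mathbb E\|\widehat\beta-\beta^*\|\le2e^{-m(1-\rho)/4}R+\frac{4\lambda\sqrt{s^*}}{\mu-\gamma}.$$

Each outer iteration uses $O(n\log\log(16n)+\sqrt{n\kappa})$ Q-queries, and $O(n)$ if $\kappa\le n^{0.99}$.

**Remark 4.5.** The parameter choice in Remark 4.5 of Zhu et al. (2017) needs $\rho=O(\kappa^{-1/2})$ and $s=\Omega(\kappa^4s^*)$. Theorem 4.4 allows every $\rho<1$ and $s=s^*$. When $\lambda\asymp\sqrt{\log d/N}$, its second term is of order $\sqrt{s^*\log d/N}/(\mu-\gamma)$.

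The next two theorems are our main results. Call a finite family of centered instances *hard for $M$ queries* if, for every algorithm making at most $M$ queries, some member of the family gives

$$\mathbb P\big(\|\widehat\beta-\beta^*\|>\epsilon R\big)\ge3/4 .$$

In both theorems, $n\ge1$, $\kappa\ge1$, $\epsilon\in(0,1/8]$ and $r\ge4R$ are arbitrary, and $C_0$ is an absolute constant.

**Theorem 4.6** (Lower bound for likelihood queries). If $\rho\in(0,1)$ and $\kappa/(1-\rho)\ge C_0$, then there is a family that is hard for

$$c\,\frac{n\kappa}{1-\rho}\log\frac1\epsilon\quad\text{likelihood queries.}$$

**Theorem 4.7** (Lower bound for Q-queries). If $1/(1-\rho)\ge C_0$, then there is a family that is hard for

$$c\,\frac{n+\sqrt{n\kappa}}{1-\rho}\log\frac1\epsilon\quad\text{Q-queries.}$$

**Remark 4.8.** The hard instances are sparse and high-dimensional. They have $\|\beta^*\|_0=O(\kappa(1-\rho)^{-1}\log(1/\epsilon))$, and $d$ is polynomial in $n$, $\kappa$, $(1-\rho)^{-1}$, $\epsilon^{-1}$ and $r/R$. The lower bounds describe the worst case permitted by the conditions. They make no claim about typical samples from Examples 3.1 and 3.2.

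Both theorems need a rich supply of Q-functions. Call $g\in C^\infty(\mathbb R^{2d})$ a *majorizer* of $f\in C^\infty(\mathbb R^d)$ if $g(x;w)\ge f(x)$ and $g(w;w)=f(w)$ for all $x,w$. Call it *strict* if $g(x;w)\ge f(x)+c\|x-w\|^2$ for some $c>0$.

**Theorem 4.9** (Realization). Let $g_i$ be a strict majorizer of $f_i$ for each $i\in[n]$, and let $\mathcal B$ be a ball. There are a latent variable model and a sample such that, for all $\beta,\beta'\in\mathcal B$,

$$\ell_i(\beta)=-f_i(\beta)-C,\qquad q_i(\beta;\beta')=-g_i(\beta;\beta')+(\text{a function of }\beta'\text{ alone}).$$

Exact equality matters here. An approximate realization could leak the hidden solution through its error terms.

### 4.2. Implications for Specific Algorithms

Let $\mathsf C_\ell$ and $\mathsf C_Q$ be the least numbers of likelihood queries and Q-queries that give error at most $\epsilon R$, with probability at least $1/2$, on every centered instance in every dimension.

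**Corollary 4.10.** If $1/(1-\rho)\ge C_0$ and $\epsilon\le1/8$, then

$$\mathsf C_\ell\asymp\frac{n\kappa}{1-\rho}\log\frac1\epsilon,\qquad
\frac{n+\sqrt{n\kappa}}{1-\rho}\log\frac1\epsilon\ \lesssim\ \mathsf C_Q\ \lesssim\ \frac{n\log\log(16n)+\sqrt{n\kappa}}{1-\rho}\log\frac1\epsilon .$$

The lower bound on $\mathsf C_Q$ is tight up to constants if $\kappa\le n^{0.99}$ or $\kappa\ge n(\log\log(16n))^2$.

*Proof.* The lower bounds are Theorems 4.6 and 4.7. For the upper bounds on $\mathsf C_Q$, use Theorem 4.4 with $\lambda=0$ and $s=d$, and Markov's inequality.

For $\mathsf C_\ell$, use the argument of Balakrishnan et al. (2017). The map $x\mapsto x+L^{-1}\nabla_1Q_n(x;w)$ is $(1-\mu/L)$-Lipschitz, and it moves $\beta^*$ by at most $(\gamma/L)\|w-\beta^*\|$. Hence a gradient EM step, which costs $n$ likelihood queries, contracts the error by $1-(1-\rho)/\kappa$. □

**Remark 4.11.** Theorem 4.6 covers SVRG, momentum, quasi-Newton and Newton methods applied to the likelihood. It holds for arbitrarily small $\rho>0$, so it includes the regime of Zhu et al. (2017). For $1\ll\kappa\ll n$, no likelihood method can match their bound.

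This does not conflict with the theory of smooth finite sums, because the Q-function bounds the curvature of $\ell_i$ on one side only. In our instances the curvature on the other side is $O(nL)$ for each $\ell_i$, and $O(L)$ for their average.

## 5. Proofs

### 5.1. Proof of Theorem 4.4

Condition on the frozen point $w$. Put $g=-Q_n(\cdot;w)$ and $F=g+\lambda\|\cdot\|_1$. We claim that whenever the while condition is tested, $S=1+\mu A$ and

$$\mathbb E\Big[A\big(F(\tilde x)-F(\beta^*)\big)+\frac S2\|z-\beta^*\|^2\Big]\le\frac12\|w-\beta^*\|^2. \tag{5.1}$$

For a call $z^+=\mathrm{Step}(z,y,v,h,S)$, let

$$\mathsf l(u)=g(y)-\langle v,u-y\rangle+\frac\mu2\|u-y\|^2+\lambda\|u\|_1 .$$

Strong convexity of the step objective gives

$$h\,\mathsf l(z^+)+\frac S2\|z^+-z\|^2+\frac{S+\mu h}2\|z^+-\beta^*\|^2\le h\,\mathsf l(\beta^*)+\frac S2\|z-\beta^*\|^2. \tag{5.2}$$

Given the past, $\mathbb Ev=-\nabla g(y)$, so $\mathbb E\,\mathsf l(\beta^*)\le F(\beta^*)$ by Condition 4.2. In the first call, smoothness gives $F(z^+)\le\mathsf l(z^+)+\frac L2\|z^+-w\|^2$. Thus (5.2) proves (5.1) at the first test.

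In an inner step we have the usual variance bound

$$\mathbb E\|v+\nabla g(y)\|^2\le2L\big[g(\tilde x)-g(y)-\langle\nabla g(y),\tilde x-y\rangle\big].$$

Its standard proof takes a gradient step of length at most $\|\tilde x-y\|\le2R$ from $\tilde x$. That step stays in $\mathcal B(4R;\beta^*)$, where the conditions hold. By smoothness and Young's inequality,

$$g(x_k)\le g(y)-\langle v,x_k-y\rangle+\frac{1-\tau}{2L}\|v+\nabla g(y)\|^2+\frac L{1-\tau}\|x_k-y\|^2 .$$

Now $x_k-y=(1-\tau)(\tilde x-y)+\tau(z^+-y)=\tau(z^+-z)$. Taking expectations and using convexity of the $\ell_1$ norm,

$$\mathbb EF(x_k)\le(1-\tau)F(\tilde x)+\mathbb E\Big[\tau\,\mathsf l(z^+)+\frac{L\tau^2}{1-\tau}\|z^+-z\|^2\Big].$$

Multiply by $(A+a)/n$. The last coefficient becomes $La^2/(nA)=1/2\le S/2$. Apply (5.2) with $h=a/n$, sum over $k$, and use Jensen's inequality. This carries (5.1) to the next test.

Next, write $e=\|w-\beta^*\|$ and $\bar e=2\lambda\sqrt{s^*}/(\mu-\gamma)$. The choice of $\lambda$ gives

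$$\lambda\|x\|_1-\lambda\|\beta^*\|_1-\langle\nabla_1Q_n(\beta^*;\beta^*),x-\beta^*\rangle\ge-2\lambda\sqrt{s^*}\|x-\beta^*\| .$$

By Conditions 4.2 and 4.3, every $x\in\Omega$ therefore satisfies

$$F(x)-F(\beta^*)\ge\frac\mu2\|x-\beta^*\|^2-\mu\big(\rho e+(1-\rho)\bar e\big)\|x-\beta^*\|\ge-\frac\mu2\big(\rho e^2+(1-\rho)\bar e^2\big).$$

The final value of $A$ is deterministic, and $\theta=\mu A/(1+\mu A)\ge1/2$. Substituting in (5.1),

$$\mathbb E\|z-\beta^*\|^2\le\big(1-\theta(1-\rho)\big)e^2+\theta(1-\rho)\bar e^2 .$$

Iterate this $m$ times and use $\|\mathcal H_s(w)-\beta^*\|\le2\|w-\beta^*\|$ to obtain the error bound.

Each pass of the while loop costs $3n$ queries. The quantity $\alpha=2LA/n$ starts at $2/n$, evolves by $\alpha\leftarrow\alpha+\sqrt\alpha$, and stops on reaching $2\kappa/n$. After $j$ passes, $\alpha\ge n^{-2^{-j}}$. Once $\alpha\ge1/2$, each pass increases $\sqrt\alpha$ by at least $1/3$. Both query bounds follow. □

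### 5.2. Proof of Theorem 4.9

Let $C_b^\infty$ denote the smooth functions whose derivatives of every order, including order zero, are bounded. Let $\mathfrak D$ be the class of smooth functions $D(w,x)$ such that

- $D(w,w)=0$,
- $D(w,x)\ge c\|x-w\|^2$ for some $c>0$, and
- $H=\nabla_x^2D\in C_b^\infty(\mathbb R^{2d})$.

**Lemma 5.1.** For every $D\in\mathfrak D$ there are probability measures $(\pi_x)_{x\in\mathbb R^d}$ with $\mathrm{KL}(\pi_w\|\pi_x)=D(w,x)$ for all $w,x$.

*Proof.* We first realize a fixed fraction of $D$. For $\eta\in(0,1)$, let $\nu_x$ have density proportional to $\exp(-D(\cdot,x)/\eta)$ on $\mathbb R^d$.

Both $D$ and $\nabla_xD$ vanish on the diagonal, so Taylor's formula gives $D(x+v,x)=v^\top B(x,v)v$ with $B\in C_b^\infty$. A draw from $\nu_x$ is thus $x+\sqrt\eta\,U$, where $U$ has density $k_\eta(x,u)/Z_\eta(x)$, with normalizer $Z_\eta(x)$ and

$$k_\eta(x,u)=\exp\big(-u^\top B(x,\sqrt\eta u)u\big)\in\big[e^{-C\|u\|^2},e^{-c\|u\|^2}\big].$$

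Each $x$-derivative of $k_\eta$ is bounded by a polynomial in $\|u\|$ times $e^{-c\|u\|^2}$, uniformly in $x$ and $\eta$. Hence $\log Z_\eta\in C_b^\infty$, with bounds independent of $\eta$.

Define

$$D_\eta(w,x)=\eta\,\mathrm{KL}(\nu_w\|\nu_x)=\mathbb E_{W\sim\nu_w}\big[D(W,x)-D(W,w)\big]+\eta\log\frac{Z_\eta(x)}{Z_\eta(w)} .$$

This function is smooth, and

$$\nabla_x^2D_\eta(w,x)=\int H(w+\sqrt\eta u,x)\frac{k_\eta(w,u)}{Z_\eta(w)}\,du+\eta\nabla^2\log Z_\eta(x).$$

This Hessian lies in $C_b^\infty$ and is uniformly within $O(\sqrt\eta)$ of $H$. Since $D_\eta$ is nonnegative and zero on the diagonal, its gradient also vanishes there. So, for small $\eta$,

$$|D_\eta-D|\le O(\sqrt\eta)\|x-w\|^2\le D/2 .$$

Put $D^{(1)}=D_\eta/2$. It is the divergence of the family $\pi^{(1)}_x=\frac\eta2\nu_x+(1-\frac\eta2)\delta_\star$, where $\star$ is an extra point. Moreover $D/4\le D^{(1)}\le3D/4$.

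The residual $D-D^{(1)}$ again belongs to $\mathfrak D$, and it is at most $3D/4$. Repeating the construction gives families $\pi^{(k)}_x$ whose divergences sum pointwise to $D$. Divergence is additive over countable products, so $\pi_x=\bigotimes_k\pi_x^{(k)}$ has the required property. □

Now take a smooth, compactly supported function $\chi$ with values in $[0,1]$ and $\chi=1$ on $\mathcal B$. Put

$$\tilde f_i=\chi f_i,\qquad D_i(w,x)=\chi(w)\chi(x)\big(g_i(x;w)-f_i(x)\big)+\big(1-\chi(w)\chi(x)\big)\|x-w\|^2 .$$

Then $D_i\in\mathfrak D$. Let $\pi_{i,x}$ be the measures given by Lemma 5.1. For fixed $i$ they are mutually absolutely continuous, because their divergences are finite.

Choose $C>\max_i\|\tilde f_i\|_\infty$. The observation is $Y=(I,Y')$, where $I$ is uniform on $[n]$ and $Y'\in\{0,1\}$ satisfies

$$\mathbb P_\beta(Y'=1\mid I=i)=e^{-\tilde f_i(\beta)-C}.$$

Given $Y$, the latent variable has law $\pi_{I,\beta}$, and we take densities with respect to $\pi_{I,0}$. Let $\mathcal D_i$ consist of $b$ copies of $(i,1)$. Then

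$$\ell_i(\beta)=-\tilde f_i(\beta)-C-\log n,\qquad q_i(\beta;\beta')=\ell_i(\beta)-D_i(\beta',\beta)+D_i(\beta',0). \tag{5.3}$$

On $\mathcal B$ these are the stated identities. □

### 5.3. Tools for the Lower Bounds

We take $\beta^{\rm init}=0$. Say that majorizers $g_1,\dots,g_n$, with average $g$, have *type* $(L,\mu,\gamma)$ at $x^*$ if the following hold for every $w\in\mathbb R^d$:

- each $g_i(\cdot;w)$ is convex and $L$-smooth,
- $g(\cdot;w)$ is $\mu$-strongly convex, and
- $\|\nabla_1g(x^*;w)\|\le\gamma\|x^*-w\|$.

By Theorem 4.9, strict majorizers of this type give a centered instance with $\beta^*=x^*$. Rescaling arguments and values gives any desired $\mu$ and $R=\|x^*\|$, so only the ratios $L/\mu$ and $\gamma/\mu$ matter.

**Three functions.** Fix $C^\infty$ functions on $\mathbb R$ as follows.

- $\phi$ is convex, zero on $(-\infty,1/8]$, and of slope one on $[1/4,\infty)$.
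- $\psi$ is concave, and $\psi(u)=\min\{u,0\}$ for $|u|\ge1/4$.
- $\omega$ is zero on $(-\infty,0]$, with $0<\omega''\le1$ on $(0,\infty)$ and $\omega''=1$ on $[1,\infty)$.

**Scales.** Given $\vartheta>0$ with $\vartheta^2\in[1/2,1)$, put

$$a_t=\vartheta^t,\qquad t^*=\Big\lfloor\frac{\log(1/(4\epsilon))}{\log(1/\vartheta)}\Big\rfloor,\qquad T=2t^*.$$

Since $\vartheta^{t^*}\ge4\epsilon$ and $\epsilon\le1/8$,

$$t^*\asymp\frac{\log(1/\epsilon)}{1-\vartheta^2},\qquad\sum_{t^*<t\le T}a_t^2\ge8\epsilon^2\sum_{t=1}^Ta_t^2. \tag{5.4}$$

**Hidden coordinates.** The support of $x^*$ consists of *hidden coordinates*. They are drawn independently and uniformly from disjoint public pools, each of size $P$. The norm $\|x^*\|$ does not depend on the draw, and we use the same $\chi$ and $C$ for all draws.

Let $\mathcal B^+=\mathcal B(r^+;0)$ contain the support of $\chi$. By (5.3), answers involve $f_i$ and $g_i$ only at arguments in $\mathcal B^+$. We may assume that the output lies in $\mathcal B^+$, since projection cannot increase its error.

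After each query, a referee discloses some hidden coordinates and possibly other information. Its rule uses only the indices $i$ queried so far and randomness independent of the hidden coordinates. A point is *$\delta$-quiet* if it has magnitude less than $\delta$ at every undisclosed hidden coordinate.

**Lemma 5.2.** Suppose that, whenever the query points lying in $\mathcal B^+$ are $\delta$-quiet before a query, the answer is a function of the query and of the information disclosed up to and including that query. Call the run that always uses this function the *simulated run*. If $P$ is large enough, then with probability at least $0.99$ the real and simulated runs coincide and the output is $\delta$-quiet.

*Proof.* In the simulated run, each undisclosed coordinate is uniform on its pool given the past. A point of $\mathcal B^+$ has at most $(r^+/\delta)^2$ coordinates of magnitude at least $\delta$. With $M$ queries, the probability that some query point in $\mathcal B^+$ or the output is not quiet is at most

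$$(2M+1)\,\|x^*\|_0\,(r^+/\delta)^2/P .$$

Outside this event the runs coincide, by induction on the queries. □

A failure probability of $3/4$ for a random instance implies the same for some fixed instance, so it suffices to treat random instances.

### 5.4. Proof of Theorem 4.6

The hard likelihood is a chain in which each link belongs to one mini-batch and is multiplied by $n$. The links of $f_i$ are concave, so a majorizer can replace them by their tangents. The factor $n$ then has no effect on its smoothness.

**A scalar function.** For a large absolute constant $K$, let

$$\begin{aligned}
r_+(\xi)&=8(\xi-1)^2+\xi-2,&\qquad b_+(\xi)&=K\omega(\xi-1),\\
r_-(\xi)&=4(\xi-2)^2+1,& b_-(\xi)&=K\omega(-\xi-1/8).
\end{aligned}$$

Define

$$p=\sum_\pm\big[b_\pm+\psi(r_\pm-b_\pm)\big],\qquad\theta_\pm=\psi'(r_\pm-b_\pm)\in[0,1].$$

We have $r_+-b_+\ge1/2$ on $(-\infty,1/2]$ and $r_--b_-\ge1$ on $[-1/8,\infty)$. For large $K$, we also have $r_+-b_+\le-1/4$ on $[3/4,\infty)$ and $r_--b_-\le-1/4$ on $(-\infty,-1/4]$. In particular, $p=0$ on $[-1/8,1/2]$.

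Replacing $\psi$ by its tangents gives a majorizer of $p$:

$$\bar p(\xi;\zeta)=\sum_\pm\big[(1-\theta_\pm(\zeta))b_\pm(\xi)+\theta_\pm(\zeta)r_\pm(\xi)\big]+(\text{a function of }\zeta).$$

It is convex and $C$-smooth in $\xi$. Its slope at $\xi=1$ is $\sigma(\zeta)=\theta_+(\zeta)-8\theta_-(\zeta)$, and

$$\sigma=-8\ \text{ on }(-\infty,-\tfrac14],\quad\sigma\le0\ \text{ on }(-\infty,\tfrac12],\quad0\le\sigma\le1\ \text{ on }[\tfrac12,\infty),\quad\sigma=1\ \text{ on }[\tfrac34,\infty). \tag{5.5}$$

**The chain.** Fix $\mu_0\in(0,1/40]$ and set $\vartheta^2=1-20\mu_0$. Draw hidden coordinates $j_1,\dots,j_T$, and independent uniform *owners* $o_1,\dots,o_{T+1}\in[n]$.

Write $\xi_t=x_{j_t}/a_t$ and $\zeta_t=w_{j_t}/a_t$ for $t\in[T]$, with the conventions $\xi_0=\zeta_0=1$ and $\xi_{T+1}=\zeta_{T+1}=0$. Put $\alpha_t=(1+\mu_0)a_t^2/(1+\vartheta^2)$ and

$$f_i(x)=\frac{\mu_0}2\|x\|^2+\sum_{t=1}^Ta_t^2p(\xi_t)-n\sum_{t:\,o_t=i}\alpha_t\,\phi(\xi_{t-1}+\xi_t). \tag{5.6}$$

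Let $x^*$ have entry $a_t$ at $j_t$ for each $t\in[T]$, and zeros elsewhere.

**Lemma 5.3.** There is an absolute constant $L_0$ such that, for every $\gamma_0>0$, the functions (5.6) have majorizers of type $(L_0,\mu_0,\gamma_0)$ at $x^*$.

*Proof.* In (5.6), replace $p(\xi_t)$ by $\bar p(\xi_t;\zeta_t)$, and replace each $\phi$ by its tangent at $\zeta_{t-1}+\zeta_t$. The result $G_i(x;w)$ majorizes $f_i$, and it is $\mu_0$-strongly convex and $C$-smooth in $x$.

Let $G$ be the average of the $G_i$, and put $v=-\nabla_1G(x^*;w)$ and $\Delta=x^*-w$. The vector $v$ is supported on the hidden coordinates. There $v_{j_t}=a_t\nu_t$, with

$$\nu_t=(1+\mu_0)\frac{u_t+\vartheta^2u_{t+1}}{1+\vartheta^2}-\mu_0-\sigma(\zeta_t),\qquad u_t=\phi'(\zeta_{t-1}+\zeta_t)\in[0,1].$$

The main step is the inequality

$$\langle v,\Delta\rangle\ge\|v\|^2/100. \tag{5.7}$$

Equivalently, we must show $\sum_ta_t^2\Gamma_t\ge0$, where $\Gamma_t=\nu_t(1-\zeta_t)-\nu_t^2/100$. Since $|\nu_t|\le10$, we have $\nu_t^2/100\le|\nu_t|/10$. Call an index *high* if $\zeta_t>1/2$, *low* if $\zeta_t\le-1/4$, and *middle* otherwise. Index $0$ is high, and index $T+1$ is not low. By (5.5), each $t\in[T]$ falls in one of four cases.

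1. *High, with no low neighbor.* Here $u_t=u_{t+1}=1$ and $\nu_t=1-\sigma(\zeta_t)\ge0$. If $\nu_t>0$, then $1-\zeta_t>1/4$. So $\Gamma_t\ge0$.
2. *High, with a low neighbor.* Here $|\nu_t|\le2$. If $\zeta_t\ge1$, then $\nu_t\le0$. Otherwise $0<1-\zeta_t<1/2$. So $\Gamma_t\ge-2$.
3. *Low.* Here $\nu_t\ge7$ and $1-\zeta_t\ge5/4$. So $\Gamma_t\ge8$.
4. *Middle.* Here $\nu_t\ge-\mu_0$ and $1/2\le1-\zeta_t\le5/4$. So $\Gamma_t\ge-2\mu_0$. If $t-1$ is high, then $u_t=1$, which gives $\nu_t\ge1/4$ and $\Gamma_t\ge1/10$.

The high neighbors of a low index $t$ cost at most $2(\vartheta^{-2}+\vartheta^2)a_t^2\le5a_t^2$. After paying for them, that index retains $3a_t^2$.

A maximal run of middle indices starting at $t$ has total deficit at most $2\mu_0a_t^2/(1-\vartheta^2)=a_t^2/10$. If $t-1$ is high, the term at $t$ pays this deficit. If $t-1$ is low, its remaining surplus pays it. This proves (5.7).

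We now add a rank-one term that moves the minimizer of $G$ almost to $x^*$. For $\varsigma>0$, put

$$g_i(x;w)=G_i(x;w)+\frac{\langle v,x-w\rangle^2}{2(\langle v,\Delta\rangle+\varsigma)} .$$

By (5.7), the new term is $C^\infty$, nonnegative, and convex and $100$-smooth in $x$. Also

$$\|\nabla_1g(x^*;w)\|=\frac{\varsigma\|v\|}{\langle v,\Delta\rangle+\varsigma}\le5\sqrt\varsigma .$$

If $\|\Delta\|\le a_T/4$, then $\zeta_t\ge3/4$ for every $t\in[T]$, so $v=0$. It therefore suffices to choose $\varsigma$ with $20\sqrt\varsigma\le\gamma_0a_T$. □

**Lemma 5.4.** Suppose that each query returns the value and all derivatives of one $f_i$ at up to two points of $\mathcal B^+$. An algorithm making at most $nt^*/20$ queries has error greater than $\epsilon\|x^*\|$ with probability at least $3/4$.

*Proof.* Suppose that $j_1,\dots,j_k$ and $o_1,\dots,o_k$ have been disclosed. When component $i$ is queried, the referee says whether $i=o_{k+1}$. If so, it also discloses $j_{k+1}$, provided $k<T$.

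Take $\delta=a_T/16$. Near a quiet point, $p(\xi_t)=0$ for $t>k$, and $\phi(\xi_{t-1}+\xi_t)=0$ for $t>k+1$. Hence Lemma 5.2 applies.

In the simulated run, each owner is uniform given everything disclosed before its search begins. So its search ends within $n/10$ queries with probability at most $1/10$. To find $t^*$ owners within the budget, at least half of the first $t^*$ searches must end this quickly. By Markov's inequality, that has probability at most $1/5$.

With probability at least $0.79$, therefore, the output has magnitude below $a_t/16$ at $j_t$ for every $t>t^*$. By (5.4), its squared error is then at least $(15/16)^2\cdot8\epsilon^2\|x^*\|^2$. □

We finish the proof of Theorem 4.6 in two cases. In each, $\mu_0\le1/40$ when $C_0$ is large, and $t^*\asymp\mu_0^{-1}\log(1/\epsilon)$.

*Case $\kappa\ge2$.* Put $\mu=2L_0/\kappa$, $\ \mu_0=(1-\rho^2)\mu$ and $\gamma_0=\rho(1-\rho)\mu$. Add $\frac{\rho^2\mu}2\|x-w\|^2$ to the majorizers of Lemma 5.3. They become strict and have type $(\kappa\mu,\mu,\rho\mu)$. Since $\mu_0\asymp(1-\rho)/\kappa$, Lemma 5.4 gives the theorem.

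*Case $\kappa<2$.* Put $\mu_0=4L_0(1-\rho)$ and $\gamma_0=\mu_0/2$, and use

$$\hat g_i(x;w)=f_i(w)+\langle\nabla f_i(w),x-w\rangle+L_0\|x-w\|^2. \tag{5.8}$$

The majorizer $g_i(\cdot;w)$ of Lemma 5.3 is $L_0$-smooth and tangent to $f_i$ at $w$. So $\hat g_i$ is a strict majorizer.

Let $f$ and $\hat g$ denote the averages over $i$. Then $\nabla f(w)=\nabla_1g(w;w)=\nabla_1g(x^*;w)-\bar H\Delta$, where $\mu_0I\preceq\bar H\preceq L_0I$. Consequently,

$$\|\nabla_1\hat g(x^*;w)\|\le(2L_0-\mu_0+\gamma_0)\|\Delta\|=2L_0\rho\|\Delta\| .$$

The type is $(2L_0,2L_0,2L_0\rho)$, which is admissible for every $\kappa\ge1$. Lemma 5.4 again gives the theorem. □

### 5.5. Proof of Theorem 4.7

By (5.3), a Q-query to the instance built from (5.8) is determined by the values and gradients of one $f_i$ at two points. Lemma 5.4 therefore gives the lower bound $cn(1-\rho)^{-1}\log(1/\epsilon)$ for every $\kappa\ge1$.

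It remains to obtain the term $\sqrt{n\kappa}$ when $\kappa\ge Cn$. We join hard convex problems in series, so that each is invisible until the preceding one is nearly solved.

**One convex problem.** Let $k\ge2$ be even. In a block consisting of $k$ pools, draw hidden coordinates $j_1,\dots,j_k$. For a vector $y$ in this block, put $\xi_l=\sqrt k\,y_{j_l}$ and $\xi_0=2$. Let $\xi^*_l=2-l/k$ and $\alpha_l=k^{-1}\sum_{l'=l}^k\xi_{l'}^*\le2$. Define

$$h(y)=\frac12\|y\|^2+\frac1k\sum_{l=1}^k\alpha_l\,\phi\big(k(\xi_{l-1}-\xi_l)\big)-h_0 .$$

This function is $1$-strongly convex and $L_h$-smooth, with $L_h=Ck^2$.

Let $y^*$ be supported on the hidden coordinates, with $\xi_l=\xi_l^*$. At $y^*$ every $\phi'$ equals one, and $k(\alpha_l-\alpha_{l+1})=\xi_l^*$ with $\alpha_{k+1}=0$. So $\nabla h(y^*)=0$. Choose $h_0$, which does not depend on the draw, so that $h(y^*)=0$. Note that $1\le\|y^*\|\le2$. With $J=64L_h$, we have $h(y)\le J/2$ whenever $\|y\|\le6$.

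**The series.** Take $T$ independent copies $(h_t,y_t^*)$ on disjoint public blocks. Let $y_t$ and $\zeta_t$ be the $t$-th blocks of $x$ and $w$, divided by $a_t$. Let $x^*$ have blocks $a_ty_t^*$, and put $\Delta_t=y_t^*-\zeta_t$. Define

$$E_t(x)=h_t(y_t)+8J\|y_{t-1}-y_{t-1}^*\|^2,\qquad\Psi(E)=J\psi\Big(\frac EJ-\frac54\Big),\qquad W(y)=\frac14\omega(\|y\|-5).$$

The second term of $E_t$ is omitted for $t=1$. The concave function $\Psi$ has slope one for $E\le J$ and vanishes for $E\ge3J/2$. The function $W$ is convex and $\frac14$-smooth.

With the *gates* $\theta_t=\Psi'(E_t(w))\in[0,1]$, set

$$f(x)=\sum_{t=1}^Ta_t^2\big[\Psi(E_t(x))+W(y_t)\big],$$

$$\begin{aligned}
g(x;w)=\sum_{t=1}^Ta_t^2\Big[&\Psi(E_t(w))+\theta_t\big(E_t(x)-E_t(w)\big)\\
&+W(\zeta_t)+\langle\nabla W(\zeta_t),y_t-\zeta_t\rangle+\frac{1-\theta_t/2}2\|y_t-\zeta_t\|^2\Big].
\end{aligned}$$

Then $g(w;w)=f(w)$ and $g(x;w)\ge f(x)+\frac18\|x-w\|^2$. The function $g(\cdot;w)$ is $Ck^2$-smooth. It is $1$-strongly convex, because its curvature on block $t$ is at least $\theta_t+1-\theta_t/2$.

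**Stability.** Write $\nabla W(\zeta_t)=\tau_t\zeta_t$, with $\tau_t\in[0,1/4]$. Here $\tau_t=0$ if $\|\zeta_t\|\le5$, and $\tau_t\ge c$ if $\|\zeta_t\|\ge6$. Every $E_t$ is minimized at $x^*$, so block $t$ of $\nabla_1g(x^*;w)$ is

$$a_t\big[(1-\theta_t/2-\tau_t)\Delta_t+\tau_ty_t^*\big].$$

If $\tau_t>0$, then $\|\Delta_t\|\ge3\ge\frac32\|y_t^*\|$. Hence this block has norm at most

$$a_t(1-\theta_t/2-\tau_t/3)\|\Delta_t\|. \tag{5.9}$$

Call $t$ *active* if $\theta_t=1$ or $\|\zeta_t\|\ge6$. The factor in parentheses in (5.9) is at most $1-c$ for active blocks, and at most $1$ for the others.

An inactive block has $\|\zeta_t\|<6$ and $E_t(w)>J$. It therefore has $t\ge2$, $\|\Delta_t\|\le8$ and $\|\Delta_{t-1}\|>1/4$. So each maximal run of inactive blocks follows an active block $t'$ with $\|\Delta_{t'}\|>1/4$, and

$$\sum_{t\in\text{run}}a_t^2\|\Delta_t\|^2\le\frac{64a_{t'}^2}{1-\vartheta^2}\le\frac{1024}{1-\vartheta^2}\,a_{t'}^2\|\Delta_{t'}\|^2 .$$

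The active blocks thus carry a fraction at least $c(1-\vartheta^2)$ of $\|x^*-w\|^2$. For an absolute constant $c_1>0$, it follows that

$$\|\nabla_1g(x^*;w)\|\le\big(1-c_1(1-\vartheta^2)\big)\|x^*-w\| .$$

Choose $1-\vartheta^2=(1-\rho)/c_1$. This is at most $1/2$ when $C_0$ is large.

**The finite sum.** Take $n$ independent copies $(f^{(i)},g^{(i)})$ on disjoint sets of variables $x^{(i)}$, and let $x^*$ now denote the concatenation of their targets. Put

$$f_i(x)=nf^{(i)}(x^{(i)}),\qquad g_i(x;w)=n\Big[g^{(i)}(x^{(i)};w^{(i)})-\frac{\|x^{(i)}-w^{(i)}\|^2}{16}\Big]+\frac{\|x-w\|^2}{16}.$$

Each $g_i$ is a strict majorizer of $f_i$ and is convex in $x$. Their average is $\sum_ig^{(i)}$, so their type is $(C_1nk^2,1,\rho)$ for an absolute constant $C_1$. Let $k$ be the largest even integer with $C_1nk^2\le\kappa$. Then $k\asymp\sqrt{\kappa/n}$.

**Counting queries.** For each copy the referee keeps a current block, starting with block $1$. When component $i$ is queried, it discloses the next hidden coordinate in the current block of copy $i$. Once $k/2$ coordinates of that block are known, it discloses the rest of the block and moves to the next one.

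Take $\delta=a_T/(16k^{3/2})$. At a quiet point, every undisclosed coordinate has $|\xi_l|<1/(16k)$. Suppose that the current block is $t$ and that $l<k/2$ of its coordinates are known. Near a quiet point, two facts hold.

- The terms of $h_t$ with index greater than $l+1$ vanish.
- For every $t'\ge t$, we have $\|y_{t'}-y_{t'}^*\|^2\ge\frac12(15/16)^2>1/4$. So every block $t''>t$ has $E_{t''}>2J$, and both $\Psi(E_{t''})$ and $\Psi'(E_{t''})$ vanish.

These facts apply to both arguments of a query. The terms involving $W$ are public. The answer therefore depends only on the disclosed coordinates, including the one disclosed by this query, and Lemma 5.2 applies.

With at most $nkt^*/4$ queries, at least half of the copies receive at most $kt^*/2$ queries. In those copies, no coordinate beyond block $t^*$ is disclosed. By (5.4), a quiet output has squared error at least $(15/16)^2\cdot4\epsilon^2\|x^*\|^2>\epsilon^2\|x^*\|^2$. Finally,

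$$nkt^*\asymp\frac{\sqrt{n\kappa}}{1-\rho}\log\frac1\epsilon ,$$

which completes the proof. □

## 6. Conclusions and Future Work

Under the standard conditions of EM theory, the likelihood and the Q-function have different query complexities. With the likelihood alone, full gradient ascent is optimal. With the Q-function, it is optimal, up to a doubly logarithmic factor, to freeze the E-step and run an accelerated variance-reduced M-step.

Three questions remain. A factor $\log\log n$ separates our bounds when $\kappa$ is near $n$. Theorem 4.7 assumes that $\rho$ exceeds an absolute constant, and we have not determined the exact dependence on small $\rho$. Finally, the term $\sqrt{n\kappa}/(1-\rho)$ comes from Q-functions whose curvature changes with the frozen argument. When the curvature is fixed, as in Examples 3.1 and 3.2, carrying momentum across E-steps may give a further gain.
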